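# Optimal Complexity in Decentralized Training under Any Data Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds for decentralized non-convex training let an adversary decide which worker holds which data. In practice data is often shuffled, which is expected to save communication. We show that this saving disappears at high accuracy. We construct a single dataset of $N$ smooth losses on which every balanced partition, random or optimized, needs $\Omega(\Delta LD/\epsilon^2)$ iterations on a network of diameter $D$, once $\Delta L/\epsilon^2$ exceeds a constant multiple of $N$. This is the optimal rate for adversarially placed data. The threshold is sharp in order, since shuffling provably helps when $\Delta L/\epsilon^2=o(N)$. On large networks at high accuracy, we further show that storing $\rho$ copies of the data saves a factor of exactly $\Theta(\log 2\rho)$. Our main tool replaces the usual zero-chain by a binary tree of dependencies whose cost in $\Delta$ is proportional only to its height.

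## 1 Introduction

Lu and De Sa [1] describe a parallel learning system by three layers: application, protocol and topology. They prove that finding an $\epsilon$-stationary point on a network of diameter $D$ has communication complexity $\Theta(DK)$ in the worst case, where

$$K=\Delta L/\epsilon^2 .$$

Here $L$ is the smoothness constant and $\Delta$ is the initial suboptimality. Their lower bound uses a decentralized application layer: the odd and even links of a hard function are placed at opposite ends of the network.

**The promise of shuffling.** That instance falls apart when the data is shuffled, because most workers then hold links of both kinds. There is also a general reason to expect a gain. If worker $i$ holds $m$ random samples, its average loss $f_i$ and the total loss $f$ satisfy

$$\mathbb E\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le L^2\|x-y\|^2/m$$

for fixed $x,y$. If such a bound held uniformly, it would save a factor $\sqrt m$ in communication [7, 8].

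**The limits of data placement.** The points an algorithm visits depend on the shuffle, so a bound at fixed points may say little about a long run. A designer could also go beyond shuffling, by optimizing the partition or replicating samples. This leads to our question: *how far can control over the application layer improve the rate $\Theta(DK)$?* We prove the following for $n$ workers and $N=nm$ samples.

- In Section 4, we construct one dataset that is hard for all placements at once. When $K\ge CN$, no partition improves the rate by more than a constant, even with unlimited local computation.
- In Section 5, we show that a condition of this order is necessary. An algorithm we call DeFresh gains an unbounded factor on shuffled data when $K=o(N)$.
- In Section 6, we give an algorithm, DeCopy, that matches our lower bound under replication.

| Placement | Range | Iterations | Source |
|---|---|---|---|
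| Adversarial | $K\ge C$ | $\Theta(DK)$ | [1] |
| Shuffled | $K\ge1$ | $O\big(D+K\sqrt{D/m}+DK\sqrt{K/N}\big)$ | Theorem 3 |
| Shuffled, or best partition | $K\ge CN$ | $\Theta(DK)$ | Corollary 1 |
| Best, with $\rho$-fold storage | $K\ge C\rho N$, $n\ge16\rho^2D$ | $\Theta(DK/\log 2\rho)$ | Corollary 1, Theorem 4 |

*Table 1: Complexity with exact gradients, in the worst case over datasets and graphs of diameter $D$. Throughout, $c$ and $C$ denote positive absolute constants.*

## 2 Related Work

**Decentralized Training.** The communication lower bounds for heterogeneous non-convex training in [1, 2, 3] choose the local functions adversarially. Methods that exploit second-order similarity need fewer rounds [7, 8], but their non-convex guarantees assume similarity at all points.

**Randomly Partitioned Data.** The closest earlier work concerns convex problems. Lee et al. [5] give upper and lower bounds for randomly allocated data, both of which improve polynomially with $m$. Shamir [6] treats least squares under a plain random partition. Arjevani and Shamir [4] note that their own lower bounds do not cover random partitions. They observe that the gains in [5] rely on touching each sample rarely, and suspect that such gains are hard to obtain under weaker assumptions. Our results confirm a non-convex form of this suspicion. To our knowledge, no earlier non-convex lower bound for shuffled data matches the adversarial rate. Asking for hardness under the best partition is a classical idea in communication complexity [9].

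**Lower Bounds in Non-Convex Optimization.** We build on the zero-chain of Carmon et al. [10], and borrow its products of gating functions and its random rotation argument (see also [11]). Our alternation of merging and repair resembles von Neumann's scheme for reliable computation [12]. One step in its analysis is the tensorization of maximal correlation [13], which we prove directly in the case we need.

## 3 Setting

We follow the layers of [1], and make the individual samples explicit.

### 3.1 Application Layer

**Dataset class.** A dataset in $\mathcal F^N_{\Delta,L}$ consists of $L$-smooth losses $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$, in any dimension $d$, whose average $f$ satisfies $f(0)-\inf f\le\Delta$.

**Placement class.** For an integer $\rho\ge1$, a placement $S\in\mathcal P_\rho$ gives worker $i$ a set $S_i\subseteq[N]$ with $|S_i|\le\rho m$, and these sets cover $[N]$. Samples stay where they are placed. Thus $\mathcal P_1$ consists of the balanced partitions, and *shuffling* means drawing one uniformly.

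### 3.2 Protocol Layer

In each iteration, worker $i$ first reads the messages its neighbors sent in the previous iteration. It then makes finitely many adaptive queries $(j,x)$ with $j\in S_i$, each returning $\ell_j(x)$ and $\nabla\ell_j(x)$. Finally it sends messages of any size to its neighbors.

A worker *knows* a coordinate once it is nonzero in a gradient returned to that worker, or once a neighbor knew it at the end of the previous iteration. An algorithm is *zero-respecting* if each query is supported on coordinates known to the querying worker, and the output is supported on coordinates known to some worker. This class contains the class $\mathcal A_B$ of [1] with full or mini-batch local gradients. It also allows any number of local steps.

### 3.3 Topology Layer

Let $\mathcal G_{n,D}$ be the set of connected graphs with $n\ge2$ workers and diameter $D$.

We call a graph and a placement **$(k,\delta)$-separated** if there are sets $Q_1,\dots,Q_k\subseteq[N]$, each of size at least $N/4$, with the following property. For every worker $i$ there is an index $a(i)$ such that all workers storing a sample of $Q_{a(i)}$ are at distance at least $\delta$ from $i$.

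### 3.4 Complexity Measures

The complexity $T_\epsilon$ is the least number of iterations after which the output satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. If the placement is random, the expectation includes it.

## 4 Lower Bound

### 4.1 Lower Bound for Zero-Respecting Algorithms

For any one partition, an alternating chain is hard. We want to force the algorithm through all these exponentially many chains. Averaging them fails, because the one hard chain then contributes almost nothing to the gradient.

We instead hang the chains below a binary tree and require the algorithm to reach its root. Each coordinate of our function is labelled by a *set* of tree nodes, and can become nonzero only after all those nodes are reached. The coordinates form levels. Labels at one level are unions of two labels from the level before, so the weight blocked by a missing node roughly doubles at each level. A second family of terms makes the gradient large wherever the blocked weight equals a small constant. Together they enforce a tree of height $H$ with only $O(H)$ levels.

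**Theorem 1.** *Let $k\ge2$ be a power of two and let $K\ge CkN$. There is a dataset in $\mathcal F^N_{\Delta,L}$, depending only on $N,k,\Delta,L,\epsilon$, with the following property. For every $\delta>0$, every $(k,\delta)$-separated graph and placement, and every zero-respecting algorithm,*

$$T_\epsilon\ge\frac{c\,\delta K}{\log_2k}.$$

**Corollary 1.** *Let $1\le D\le n-1$, and suppose that $\rho=1$ or $n\ge16\rho^2D$. If $K\ge C\rho N$, there are a graph in $\mathcal G_{n,D}$ and a dataset in $\mathcal F^N_{\Delta,L}$ such that every placement in $\mathcal P_\rho$ and every zero-respecting algorithm satisfy*

$$T_\epsilon=\Omega\left(\frac{\Delta LD}{\epsilon^2\log 2\rho}\right).$$

**Dependency on the parameters.** The local sample size affects only the accuracy at which the bound begins to hold. For example, two workers with random halves of the data need $\Omega(K)$ rounds once $K\ge CN$, so gradient descent is optimal for them.

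**Improvement upon previous results.** The placement may be chosen with full knowledge of the dataset. For $\rho=1$, each partition gives $L$-smooth local functions, and hence an instance in the setting of [1]. The noise term $\Omega(\Delta L\sigma^2/(nB\epsilon^4))$ of [1] is proved with identical local functions, so placement does not affect it either. For $K\ge CN$, both terms of that lower bound therefore hold on shuffled data, and the algorithm DeFacto of [1] remains optimal.

### 4.2 Lower Bound for Arbitrary Algorithms

The zero-respecting condition can be removed.

**Theorem 2.** *Fix a graph, a finite budget $B$, and a randomized algorithm that learns about the dataset only through at most $B$ queries per worker and iteration. The conclusion of Theorem 1 holds for this graph and algorithm, with different absolute constants. The dataset may now depend on the graph and the algorithm, but it still does not depend on the placement.*

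## 5 DeFresh: Where Shuffling Helps

We now show that Corollary 1 needs $K$ to be of order at least $N$. DeFresh combines the recursive estimator of SARAH [14] with the idea from [5, 6] of using each sample in only one stochastic update.

List the workers in depth-first order of a spanning tree, and let each worker order its samples at random. On shuffled data, concatenating these lists gives a uniformly random permutation of $[N]$. A token carries the iterate along the depth-first traversal and reads this permutation once.

**Algorithm 1 (DeFresh).** Set $M=\lceil8K\rceil$, $x_0=0$ and

$$p=\max\Big\{1,\Big\lfloor\min\big\{\sqrt{N/(2M)},\sqrt{Dm}\big\}\Big\rfloor\Big\}.$$

For $s=0,\dots,M-1$:

1. If $p$ divides $s$, compute $v_s=\nabla f(x_s)$ over the whole network.
2. Otherwise take the next $p$ samples $I_s$ of the permutation, and set $v_s=v_{s-1}+\frac1p\sum_{j\in I_s}(\nabla\ell_j(x_s)-\nabla\ell_j(x_{s-1}))$.
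3. Set $x_{s+1}=x_s-v_s/(4L)$.

Return one of $x_0,\dots,x_{M-1}$ uniformly at random.

**Theorem 3.** *Let $K\ge1$. For every dataset in $\mathcal F^N_{\Delta,L}$ and every graph in $\mathcal G_{n,D}$, DeFresh on shuffled data has*

$$T_\epsilon=O\left(D+K\sqrt{D/m}+DK\sqrt{K/N}\right).$$

This is $o(DK)$ whenever $K\to\infty$, $Dm\to\infty$ and $K/N\to0$. Together with Corollary 1, it places the end of the benefit of shuffling at $\epsilon\asymp\sqrt{\Delta L/N}$.

## 6 DeCopy: Optimal Complexity with Replication

DeCopy places data along an expander, as in gradient coding [15], and takes drift-corrected local steps, as in SCAFFOLD [16]. We use the following theorem of Marcus, Spielman and Srivastava [17]. For every $n$ and $\rho\ge3$, some average $W$ of $\rho$ permutation matrices of size $n$ satisfies

$$\|W-\mathbf 1\mathbf 1^\top/n\|\le2\sqrt{\rho-1}/\rho .$$

If $\rho\ge1600$, take this $W$ and let $p$ be the largest integer with $20p2^p\le\sqrt\rho$. Otherwise take $W=I$ and $p=1$. In both cases $p=\Theta(\log2\rho)$.

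Split the data into $n$ blocks of size $m$, with average losses $F_1,\dots,F_n$. Worker $i$ stores the blocks $b$ with $W_{ib}>0$ and uses $f_i=\sum_bW_{ib}F_b$.

**Algorithm 2 (DeCopy).** Start from $x=0$ and repeat the following for $\lceil12K/p\rceil$ phases.

1. Compute $\nabla f(x)$ and send it to all workers.
2. Each worker sets $y^i_0=x$ and, for $s<p$, computes $y^i_{s+1}=y^i_s-\frac1L\big(\nabla f_i(y^i_s)-\nabla f_i(x)+\nabla f(x)\big)$.
3. Compute the averages $\bar y_s=\frac1n\sum_iy^i_s$ and set $x=\bar y_p$.

Return $\bar y_s$ for a uniformly random phase and a uniformly random $s<p$.

**Theorem 4.** *For every dataset in $\mathcal F^N_{\Delta,L}$ and every graph in $\mathcal G_{n,D}$, DeCopy has $T_\epsilon=O(D+DK/\log2\rho)$.*

This matches Corollary 1, with a placement that does not depend on the dataset.

## 7 Conclusion

At high accuracy, the optimal communication complexity of decentralized training is the same for adversarial, shuffled and optimally partitioned data. On large networks, replication gains only a logarithm.

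Our bounds are dimension-free in the sense of [1]. The hard dataset has dimension doubly exponential in $K$, and our constants are large and not optimized. We leave open whether polynomial dimension suffices, and what the exact rate on shuffled data is for $K=o(N)$.

# Supplementary Material

## A Technical Proof

### A.1 The Zero-Tree

Fix a complete binary tree of height $H\ge1$ with node set $V$. Suppose each node $v$ has a set of *owners* $O_v\subseteq[N]$ with $|O_v|\ge N/4$. Call $\Lambda\subseteq V$ **$j$-closed** if it contains every node owned by $j$ whose children all lie in $\Lambda$. For a leaf, the condition on children is vacuous.

Set $J=11H+7$. For $t=0,\dots,J$, let $\mu_t$ be the law of a random set $\omega\subseteq V$ that contains each node $v$ independently with probability

$$p_{t,v}=1-\exp\big(-2^{t-J}\,1024^{\operatorname{depth}(v)}\big).$$

These laws have three properties.

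- The union of two independent draws from $\mu_{t-1}$ has law $\mu_t$.
- $\mu_0(\omega\ne\emptyset)\le2^{-J}\sum_{h=0}^H2^{11h}\le2^{-6}$.
- $\mu_J(\omega\text{ contains the root})=1-1/e>1/2$.

The variable $x$ has one entry $x_t(\omega)$ for each level $t$ and each *label* $\omega\subseteq V$. We use the norm

$$\|x\|^2=\sum_{t,\omega}\mu_t(\omega)x_t(\omega)^2,$$

and take gradients in the corresponding inner product. The coordinates $\sqrt{\mu_t(\omega)}\,x_t(\omega)$ identify this space with Euclidean $\mathbb R^d$ and preserve supports. Let $\Pi_\Lambda$ set to zero all entries whose label is not contained in $\Lambda$.

**Lemma 1.** *Let $\kappa=2^{-12}$. There are functions $h_1,\dots,h_N:\mathbb R^d\to[0,38H]$ with bounded, $91$-Lipschitz gradients such that, for*

$$\hat\ell_j(x)=\frac{\kappa^2}8\|x\|^2-h_j(x),\qquad\hat f=\frac1N\sum_j\hat\ell_j,$$

*the following hold.*

*(a) If $\Lambda$ is $j$-closed and $|x_t(\omega)|<1$ for all $t$ and all $\omega\not\subseteq\Lambda$, then $h_j(x)=h_j(\Pi_\Lambda x)$.*

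*(b) If $\|\nabla\hat f(x)\|\le2^{-25}$, then $x_J(\omega)\ge2$ for some $\omega$ containing the root.*

**Proof.**

**(Step 1: Construction.)** Let $\psi(z)=\sin^2(\pi z/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define

$$\Psi(z)=\psi(z-1),\qquad\Phi(z)=\psi\left(\tfrac12+\tfrac{\kappa z}4\right).$$

Both functions are nondecreasing with values in $[0,1]$. We have $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$. Since $\psi'\ge1$ on $[1/4,3/4]$, we also have $\Phi'\ge\kappa/4$ on $[-1/\kappa,1/\kappa]$.

Let $h_j$ be the sum of the following terms.

*Seed.* With $\omega\sim\mu_0$, take $\mathbb E[\mathbf 1\{\omega=\emptyset\}\Phi(x_0(\omega))]$.

*Merge, for $1\le t\le J$.* With independent $\omega^1,\omega^2\sim\mu_{t-1}$ and $\omega=\omega^1\cup\omega^2$, take

$$\mathbb E\big[\Phi(x_t(\omega))\,\Psi(x_{t-1}(\omega^1))\,\Psi(x_{t-1}(\omega^2))\big].$$

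*Repair, for $0\le t\le J$.* Draw $\omega\sim\mu_t$ and form three more sets, using independent coins.

- The set $\omega^0$ is obtained from $\omega$ by resampling the membership of every node owned by $j$.
- The set $\omega^{\rm L}$ contains the left child $u$ of a node $v$ with probability $1$ if $v\in\omega$, and with probability $(p_{t,u}-p_{t,v})/(1-p_{t,v})$ otherwise. A node $u$ that is not a left child is included with probability $p_{t,u}$.
- The set $\omega^{\rm R}$ is defined in the same way with right children.

Each of these sets has law $\mu_t$. Take

$$\mathbb E\big[\Phi(x_t(\omega))\,\Psi(x_t(\omega^0))\,\Psi(x_t(\omega^{\rm L}))\,\Psi(x_t(\omega^{\rm R}))\big].$$

In each term we call $\omega$ the *head* and the other sets the *premises*.

**(Step 2: Range and smoothness.)** There are $2J+2\le38H$ terms, each with values in $[0,1]$ and with bounded gradient. Each integrand is a product of at most four scalar functions. Since $|\psi'|\le\pi/2$ and $\psi'$ is $\pi^2/2$-Lipschitz, the gradient of this product in its scalar arguments has Lipschitz constant at most $\pi^2/2+3\pi^2/4<13$.

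Every argument at level $t$ has a label with law $\mu_t$. Across all terms, a level supplies at most seven arguments: one seed or merge head, two merge premises, and four in its repair term. By Cauchy–Schwarz, for all $x,y,w$,

$$|\langle\nabla h_j(x)-\nabla h_j(y),w\rangle|\le13\cdot7\,\|x-y\|\,\|w\|.$$

**(Step 3: Property (a).)** The seed involves only the empty label. In any other term, an outcome with a premise not contained in $\Lambda$ contributes zero at both $x$ and $\Pi_\Lambda x$.

If all premises are contained in $\Lambda$, then so is the head. This is clear for a merge. For a repair, a node of $\omega$ not owned by $j$ lies in $\omega^0$. A node of $\omega$ owned by $j$ has its children in $\omega^{\rm L}\cup\omega^{\rm R}\subseteq\Lambda$, so it lies in $\Lambda$ by closedness. Such an outcome therefore contributes equally at both points.

**(Step 4: Repair expands small sets.)** Fix $t$ and a family $Z$ of labels with $\mu_t(Z)=z$. Draw $j$ uniformly, and then draw the sets in its repair term. We claim that

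$$\mathbb P(\omega\in Z\text{ and no premise is in }Z)\ge\tfrac3{16}z-3z^2.\tag{1}$$

The functions

$$\chi_A(\omega)=\prod_{v\in A}\frac{\mathbf 1\{v\in\omega\}-p_{t,v}}{\sqrt{p_{t,v}(1-p_{t,v})}},\qquad A\subseteq V,$$

form an orthonormal basis of $L^2(\mu_t)$. Write $\mathbf 1_Z=\sum_Ac_A\chi_A$. Then $c_\emptyset=z$ and $\sum_Ac_A^2=z$.

Given $j$, the expectation $\mathbb E[\chi_A(\omega)\chi_{A'}(\omega^0)]$ equals $1$ if $A=A'$ and $j$ owns no node of $A$, and equals $0$ otherwise. For nonempty $A$, at most three quarters of the samples own no node of $A$. Hence

$$\mathbb P(\omega\in Z,\ \omega^0\in Z)\le z^2+\tfrac34z.$$

Next let $u$ be the left child of $v$, and write $p_{t,v}=1-e^{-\lambda}$. The indicators of $v\in\omega$ and $u\in\omega^{\rm L}$ have correlation

$$\sqrt{\frac{p_{t,v}(1-p_{t,u})}{(1-p_{t,v})p_{t,u}}}=\sqrt{\frac{e^\lambda-1}{e^{1024\lambda}-1}}\le\frac1{32},$$

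by convexity of the exponential. These pairs of indicators are independent of one another and of all remaining indicators of $\omega$ and $\omega^{\rm L}$.

It follows that $\mathbb E[\chi_A(\omega)\chi_{A'}(\omega^{\rm L})]$ vanishes unless $A$ contains no leaf and $A'$ is the set of left children of $A$. In that case it lies in $[0,32^{-|A|}]$. The map $A\mapsto A'$ is injective, so Cauchy–Schwarz gives

$$\mathbb P(\omega\in Z,\ \omega^{\rm L}\in Z)\le z^2+\tfrac1{32}z.$$

The same bound holds for $\omega^{\rm R}$. Subtracting the three bounds from $z$ proves (1).

**(Step 5: Property (b).)** Let $g=-\nabla\hat f(x)$ and suppose $\|g\|\le2^{-25}=\kappa^2/2$. Put $Z_t=\{\omega:x_t(\omega)<2\}$ and $z_t=\mu_t(Z_t)$.

Consider one term with its head at level $t$, with $j$ uniform if it is a repair term. Call an outcome *enabled* if the entry of $x$ at every premise is at least $2$. For the seed, enabled means $\omega=\emptyset$. Let $q(\omega)$ be the probability of being enabled given the head $\omega$.

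Every term is nondecreasing in each of its arguments. Keeping only the derivative in the head of this term gives

$$g_t(\omega)\ge\Phi'(x_t(\omega))\,q(\omega)-\tfrac{\kappa^2}4x_t(\omega).$$

If $-1/\kappa\le x_t(\omega)<2$, the right side is at least $\frac\kappa4q(\omega)-\frac{\kappa^2}2$. If $x_t(\omega)<-1/\kappa$, it is at least $\kappa/4$, so the same bound holds. Now take the inner product of $g$ with the indicator of $Z_t$ at level $t$, which has norm at most one. We obtain

$$\mathbb P(\omega\in Z_t\text{ and enabled})\le\frac4\kappa\Big(\|g\|+\frac{\kappa^2}2\Big)\le2^{-10}.\tag{2}$$

We apply (2) to each kind of term.

- The seed gives $z_0\le2^{-6}+2^{-10}<1/48$.
- If $z_t\le1/48$, the right side of (1) is at least $z_t/8$. The repair term then gives $z_t\le2^{-7}$.
- If $z_t\le2^{-7}$ and $t<J$, the next merge gives $z_{t+1}\le2z_t+2^{-10}<1/48$.

By induction $z_J\le2^{-7}$. Labels containing the root have $\mu_J$-measure above $1/2$, so one of them lies outside $Z_J$. ∎

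### A.2 Proof to Theorem 1

Let $s=\log_2k$ and $H=kN+sR$, where the integer $R\ge1$ is chosen in Step 4.

**(Step 1: Owners.)** Identify the $2^{kN}$ nodes at depth $kN$ with the $k$-tuples $(Q_1,\dots,Q_k)$ of subsets of $[N]$. Consider a tuple whose sets all have size at least $N/4$, and a descendant of its node at depth $kN+sr$ with $1\le r\le R$. The last $s$ left or right turns on the path to this descendant encode an index $a\in[k]$. Give the descendant the owner set $Q_a$.

Give all other nodes the owner set $[N]$, and apply Lemma 1. Nothing in this construction depends on the graph or the placement.

**(Step 2: Reaching the root is slow.)** Fix a $(k,\delta)$-separated graph and placement. Let $\Lambda_{i,0}=\emptyset$. Let $\Lambda_{i,\tau}$ be the smallest set that contains $\Lambda_{i',\tau-1}$ whenever $\operatorname{dist}(i,i')\le1$, and that is $j$-closed for every $j\in S_i$.

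Each node of $\Lambda_{i,\tau}$ is either inherited from iteration $\tau-1$, or has an owner in $S_i$ and is added after its children. Induction on $\tau$ therefore gives two facts.

1. The set $\Lambda_{i,\tau}$ contains all descendants of its nodes.
2. If $v\in\Lambda_{i,\tau}$, then $v\in\Lambda_{i',\tau'}$ for some worker $i'$ storing an owner of $v$ and some $\tau'$ with $1\le\tau'\le\tau-\operatorname{dist}(i,i')$.

Suppose the root lies in $\Lambda_{i_0,\tau_0}$. By the first fact, so does the node $v_0$ of the tuple that witnesses separation.

Given $v_r\in\Lambda_{i_r,\tau_r}$ with $r<R$, let $v_{r+1}$ be its descendant $s$ levels down that encodes $a(i_r)$. This node also lies in $\Lambda_{i_r,\tau_r}$. Its owners are stored only at distance at least $\delta$ from $i_r$. By the second fact, $v_{r+1}\in\Lambda_{i_{r+1},\tau_{r+1}}$ for some worker $i_{r+1}$ and some $1\le\tau_{r+1}\le\tau_r-\delta$.

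After $R$ steps we obtain $\tau_0>R\delta$. Thus

$$\text{no }\Lambda_{i,\tau}\text{ with }\tau\le R\delta\text{ contains the root.}\tag{3}$$

**(Step 3: The algorithm stays in these sets.)** The identity in Lemma 1(a) holds on an open set, so we may differentiate it. If $\Lambda$ is $j$-closed and $x=\Pi_\Lambda x$, this gives $\nabla\hat\ell_j(x)=\Pi_\Lambda\nabla\hat\ell_j(x)$.

By induction over the queries, every coordinate known to worker $i$ in iteration $\tau$ has its label contained in $\Lambda_{i,\tau}$. By (3), an output produced within $R\delta$ iterations vanishes on all labels containing the root. Lemma 1(b) then gives $\|\nabla\hat f(\hat x)\|>2^{-25}$.

**(Step 4: Rescaling.)** Each $\hat\ell_j$ is $100$-smooth, and $\hat f(0)-\inf\hat f\le38H$. Set

$$\ell_j(x)=\frac{L\alpha^2}{100}\hat\ell_j(x/\alpha),\qquad\alpha=\frac{100\cdot2^{26}\epsilon}L.$$

These losses are $L$-smooth. Every output produced within $R\delta$ iterations has $\|\nabla f(\hat x)\|>2\epsilon$. Moreover,

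$$f(0)-\inf f\le3800\cdot2^{52}H\epsilon^2/L\le2^{64}H\epsilon^2/L.$$

Suppose $K\ge2^{65}kN$ and take $R=\lfloor2^{-65}K/s\rfloor$. Then $H\le2^{-64}K$, so the dataset lies in $\mathcal F^N_{\Delta,L}$. Since $s\le kN$, we have $R\ge1$ and $R\ge2^{-66}K/s$. Hence $T_\epsilon>R\delta\ge2^{-66}\delta K/\log_2k$. ∎

### A.3 Proof to Corollary 1

**(Setting 1: $\rho=1$.)** Place one worker in each of the layers $0,\dots,D$. Divide the remaining $e=n-D-1$ workers as evenly as possible between layers $0$ and $D$. Join two workers when their layer indices differ by at most one. This graph has diameter $D$.

Let $I_1$ consist of the layers with index at most $D/3$, and $I_2$ of those with index at least $2D/3$. The number of workers in each is at least

$$\lfloor D/3\rfloor+1+\lfloor e/2\rfloor\ge\frac{D+2}4+\frac{e-1}4=\frac n4.$$

The two sets are at distance at least $D/3$, so every worker is at distance at least $D/6$ from one of them. For any balanced partition, let $Q_a$ be the set of samples held by $I_a$. These sets witness $(2,D/6)$-separation, and Theorem 1 applies.

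**(Setting 2: $n\ge16\rho^2D$.)** Let $k$ be the power of two in $[4\rho,8\rho)$. For even $D$, attach $k$ paths of length $D/2$ to a common center. For odd $D$, attach a path of length $(D-1)/2$ to each vertex of a $k$-clique. The $k$ tips are at mutual distance $D$, and there are at most $kD/2$ other vertices.

Replace each tip by a clique of copies with the same neighbors. Choose the clique sizes as equal as possible so that there are $n$ workers in total. This is possible because $k+kD/2\le n$, and the diameter remains $D$.

Given a placement in $\mathcal P_\rho$, let $Q_a$ be the set of samples stored only in tip cliques other than the $a$-th. The number of workers outside those cliques is at most

$$\frac nk+1+\frac{kD}2\le\frac n{4\rho}+8\rho D\le\frac{3n}{4\rho}.$$

They store at most $3N/4$ samples, so $|Q_a|\ge N/4$.

Each worker $i$ is at distance less than $D/2$ from at most one tip clique. Let $a(i)$ index that clique, or be arbitrary if there is none. This witnesses $(k,D/2)$-separation. Since $k<8\rho$, Theorem 1 gives the claim. ∎

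### A.4 Proof to Theorem 2

We use the functions $h_j$ and the sets $\Lambda_{i,\tau}$ from Section A.2, before rescaling.

**(Step 1: Rotation.)** Let $M_0=\max_j\sup\|\nabla h_j\|$. Fix a smooth function $\theta$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. On $\mathbb R^{d'}$, define $\varphi(y)=\theta(\|y\|^2/r^2)\,y$. Then $\|\varphi\|\le2r$. The Jacobian of $\varphi$ has norm at most $C_1$ and is $C_1/r$-Lipschitz, for an absolute constant $C_1$. Choose $r\ge M_0$ with $\kappa^2r/4>C_1M_0+1$.

Let $U$ be a uniformly random $d'\times d$ matrix with orthonormal columns, and set

$$\tilde\ell_j(y)=\frac{\kappa^2}8\|y\|^2-h_j(U^\top\varphi(y)).$$

These losses have an absolute smoothness constant. Their average $\tilde f$ has initial suboptimality at most $38H$.

If $\|y\|\ge r$, then $\|\nabla\tilde f(y)\|>1$. If $\|y\|<r$, then $U^\top\nabla\tilde f(y)=\nabla\hat f(U^\top y)$. By Lemma 1(b), $\|\nabla\tilde f(y)\|\le2^{-25}$ therefore requires $x=U^\top\varphi(y)$ to satisfy $x_J(\omega)\ge2$ for some $\omega$ containing the root.

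**(Step 2: An idealized run.)** Fix a placement and let $\delta$ be the largest value for which it is $(k,\delta)$-separated. Run the algorithm for $\lfloor R\delta\rfloor$ iterations, but answer worker $i$ in iteration $\tau$ with $h_j\circ\Pi_{\Lambda_{i,\tau}}$ in place of $h_j$.

By induction, each query $y$ of that worker and iteration is a function of the algorithm's random seed and of the columns of $U$ whose labels are contained in $\Lambda_{i,\tau}$. Conditioned on these, any other column is uniform on the unit sphere of a subspace of dimension at least $d'-d$. For $x=U^\top\varphi(y)$ and $\omega\not\subseteq\Lambda_{i,\tau}$, Markov's inequality gives

$$\mathbb P(|x_t(\omega)|\ge1)\le\frac{4r^2}{(d'-d)\mu_t(\omega)}.$$

The same bound holds for the output after iteration $\tau$, with $\bigcup_i\Lambda_{i,\tau}$ in place of $\Lambda_{i,\tau}$. Call these events *failures*.

The numbers of placements, queries, outputs and columns are bounded independently of $d'$. For large $d'$, the failure probabilities summed over all of them total at most $1/2$. Hence there is a fixed $U$ such that, for every placement, no failure occurs with probability at least $1/2$ over the seed.

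**(Step 3: The real run.)** Suppose no failure occurs. By Lemma 1(a), the real and idealized losses agree near every query, so by induction the two runs coincide. By (3) and Step 1, every output within $R\delta$ iterations then has gradient norm above $2^{-25}$.

Rescale as in Section A.2, using the new smoothness constant. The gradient norm exceeds $2\epsilon$ with probability at least $1/2$, so its expectation exceeds $\epsilon$. ∎

### A.5 Proof to Theorem 3

Let $e_s=v_s-\nabla f(x_s)$ and $d_s=\|x_s-x_{s-1}\|$. A *phase* starts at each multiple of $p$, where $e_s=0$.

Consider any other step, so that $p\ge2$. Condition on the part of the permutation already read, which determines $x_0,\dots,x_s$. The set $I_s$ is then a uniform $p$-subset of the unread samples. The fraction already read is at most $Mp/N\le1/(2p)$.

The vectors $\nabla\ell_j(x_s)-\nabla\ell_j(x_{s-1})$ have norm at most $Ld_s$. Their mean over the unread samples therefore differs from their mean over all samples by at most $Ld_s/p$. Thus

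$$e_s=e_{s-1}+\xi_s+\beta_s,$$

where $\|\beta_s\|\le Ld_s/p$, and $\xi_s$ has conditional mean zero and conditional second moment at most $L^2d_s^2/p$.

With sums over the steps $r\le s$ of the same phase, excluding its first step,

$$\mathbb E\|e_s\|^2\le2\sum_r\mathbb E\|\xi_r\|^2+2p\sum_r\mathbb E\|\beta_r\|^2\le\frac{4L^2}p\sum_r\mathbb E\,d_r^2.$$

A phase has at most $p$ steps, and $d_r=\|v_{r-1}\|/(4L)$. Hence $\sum_{s<M}\mathbb E\|e_s\|^2\le\frac14\sum_{s<M}\mathbb E\|v_s\|^2$.

Smoothness gives

$$f(x_{s+1})\le f(x_s)-\frac1{8L}\Big(\|\nabla f(x_s)\|^2+\tfrac34\|v_s\|^2-\|e_s\|^2\Big).$$

Summing over $s$, we obtain $\frac1M\sum_{s<M}\mathbb E\|\nabla f(x_s)\|^2\le8L\Delta/M\le\epsilon^2$. Jensen's inequality gives the required accuracy.

It remains to count iterations. Each of the $\lceil M/p\rceil$ full gradients takes $O(D)$ iterations. The token reads from at most $Mp/m+1$ workers, and a depth-first traversal reaches its first $i$ vertices within $2i$ moves. The total is $O(D+DK/p+Kp/m)$. Substituting

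$$p\le\sqrt{Dm},\qquad\frac1p\le2\max\Big\{\sqrt{2M/N},\frac1{\sqrt{Dm}}\Big\}$$

proves the theorem. ∎

### A.6 Proof to Theorem 4

Consider a phase starting at $x$. Let $y_0=x$ and $y_{s+1}=y_s-\nabla f(y_s)/L$ be exact gradient descent, and put $\Gamma=\sum_{s<p}\|\nabla f(y_s)\|^2$. Smoothness and Cauchy–Schwarz give, for $s\le p$,

$$f(y_p)\le f(x)-\frac\Gamma{2L},\qquad\|y_s-x\|\le\frac{\sqrt{p\Gamma}}L,\qquad\|\nabla f(y_p)\|\le2\sqrt\Gamma.$$

Let $E_s^2=\frac1n\sum_i\|y^i_s-y_s\|^2$. We claim that

$$\|\bar y_s-y_s\|\le E_s\le\frac{\sqrt\Gamma}{10L\sqrt p}\qquad(s\le p).\tag{4}$$

The first inequality is Jensen's. If $p=1$, then $E_0=E_1=0$. Otherwise, apply the bound on $W$ to the vectors $\nabla F_b(y_s)-\nabla F_b(x)$ to get

$$\frac1n\sum_i\|\nabla(f_i-f)(y_s)-\nabla(f_i-f)(x)\|^2\le\frac{4L^2}\rho\|y_s-x\|^2.$$

Each $f_i$ is $L$-smooth. Subtracting the two recursions therefore yields

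$$E_{s+1}\le2E_s+\frac2{\sqrt\rho}\|y_s-x\|.$$

Hence $E_s\le2^{p+1}\sqrt{p\Gamma/\rho}/L$, and (4) follows from $20p2^p\le\sqrt\rho$.

By (4) and smoothness,

$$f(\bar y_p)\le f(x)-\frac\Gamma{2L}+\frac\Gamma{5L}+\frac\Gamma{200L}\le f(x)-\frac\Gamma{4L},$$

and

$$\sum_{s<p}\|\nabla f(\bar y_s)\|^2\le2\Gamma+\frac{2\Gamma}{100}\le3\Gamma.$$

The values of $\Gamma$ over all phases thus sum to at most $4L\Delta$. The output is uniform over at least $12K$ points, so $\mathbb E\|\nabla f(\hat x)\|^2\le12L\Delta/(12K)=\epsilon^2$. Each phase takes $O(D)$ iterations, for a total of $O(D+DK/p)=O(D+DK/\log2\rho)$. ∎
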